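\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{ppn}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title[Percolation and Graph-Based Two-Sample Tests]{Percolation and the Optimal Power of Two-Sample Tests Based on Geometric Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Two-sample tests that count edges in a geometric graph have zero Pitman efficiency, and for the $K$-nearest neighbor (NN) graph their detection threshold changes its form at dimension eight. We ask how much of this is forced by the graph, by studying the best power among all tests that see only the abstract graph and the sample labels. The answer is governed by percolation. For every stabilizing graph, the efficiency is at most the percolation probability. For supercritical graphs this bound is attained, provided the alternative respects any conformal symmetries of the null density. In particular, the efficiency is one for the relative neighborhood graph, for a union of sufficiently many minimum spanning trees, and for graphs with only $(1+\eta)N$ edges on $N$ points. A Kolmogorov--Smirnov statistic on graph balls, computable in nearly linear time, detects alternatives at the parametric rate in every direction. For the $1$-NN graph, which does not percolate, we find the limiting power envelope. There the known edge-count exponents cannot be improved by any test, and below dimension eight the optimal constant is determined by the mean component size.
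\end{abstract}

\maketitle

\section{Introduction}

Suppose that two independent samples, of total size about $N$, are drawn from densities $f$ and $g$ on $\R^d$, and that we wish to test
\begin{equation}\label{test}
H_0:f=g\qquad\text{against}\qquad H_1:f\ne g .
\end{equation}
Throughout, $d\ge2$ is fixed and $N\to\infty$.

A classical approach is to build a geometric graph on the pooled sample and count the edges that join the two samples. Friedman and Rafsky \cite{fr} used the minimum spanning tree (MST) and unions of successive spanning trees, Schilling \cite{schilling} and Henze \cite{henze} used the $K$-NN graph, and Rosenbaum \cite{rosenbaum} used a matching. Chen and Friedman \cite{cf} combined the two within-sample counts.

The power of these tests was analyzed by Bhattacharya. They have zero Pitman efficiency \cite{b19}. For the $K$-NN test, the detection threshold was found in \cite{b20}. It is $N^{-\beta_d}$, where
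\begin{equation}\label{betad}
\beta_d=\max\{\tfrac14,\ \tfrac12-\tfrac2d\},
\end{equation}
except that for $d\ge9$ this holds only in favorable directions, and in the opposite directions the threshold is $N^{-2/d}$. Related results are known for several samples \cite{hs}, for growing dimension \cite{chen}, and for two-sided tests with $K=o(N^{1/4})$ \cite{kanekar}. The efficient distribution-free tests of \cite{dbs}, in contrast, use the coordinates of the observations.

Each of these results concerns a particular statistic. They leave open whether the information is lost in passing from the data to the graph, or from the graph to the count. This paper addresses that question.

\subsection{Tests based on a graph}

A \emph{graph functional} $\G$ assigns a directed or undirected graph $\G(\omega)$ with vertex set $\omega$ to each finite $\omega\subset\R^d$ in general position. We assume that $\G$ commutes with similarities of $\R^d$. Paths, components and the graph distance $D$ ignore the directions of edges.

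\begin{defn}
The \emph{labeled graph} is the graph built by $\G$ on the pooled sample, with each vertex marked by its sample of origin. A \emph{test based on $\G$} is a possibly randomized test that depends only on the isomorphism class of the labeled graph.
\end{defn}

Such a test sees neither coordinates nor edge lengths. No other restriction is placed on it.

\subsection{Poissonization and local alternatives}

As in \cite{b20}, the sample sizes are independent Poisson variables with means $pN$ and $qN$, where $p\in(0,1)$ and $q=1-p$. The density $f$ is continuous and positive on its support $S$, a compact convex set with nonempty interior. The alternatives are
\begin{equation}\label{alt}
g=f\,(1+\eps s_N),\qquad 0<\eps=\eps_N\to0,\qquad \int s_Nf=0,
\end{equation}
where $s_N$ converges uniformly to a continuous function $s\not\equiv0$. In a smooth parametric family, $s$ is the score in the direction of the alternative. Write $\|s\|^2=\int s^2f$.

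The pooled sample $Z=\{Z_1,\dots,Z_n\}$, listed in random order, is a Poisson process with intensity $N\phi_N$, where $\phi_N=pf+qg$. Code the label of $Z_i$ as $\xi_i=-q$ for the first sample and $\xi_i=p$ for the second. Let $\P_1$ be the law under \eqref{alt}, and let $\P_0$ be the null law under which both densities equal $\phi_N$. Then $Z$ has the same law under both, the labels are independent given $Z$, and
\begin{equation}\label{lr}
\frac{d\P_1}{d\P_0}=\prod_{i=1}^n(1+\eps t_i\xi_i),\qquad t_i=t_N(Z_i),\qquad t_N=\frac{s_Nf}{\phi_N}.
\end{equation}
Note that $\int t_N\phi_N=0$, that $\E_0\xi_i^2=pq$, and that $\E_1(\xi_i\mid Z)=pq\eps t_i$.

Fix $\alpha\in(0,1)$ and put $z_\alpha=\Phi^{-1}(\alpha)$. The \emph{power envelope} $\Pi_N(\G)$ is the largest power under $\P_1$ of a test based on $\G$ that has level $\alpha$ under $\P_0$. It bounds the power of every valid test of \eqref{test} based on $\G$. All the tests constructed below are calibrated conditionally on the unlabeled graph, with randomization at ties. They therefore have level exactly $\alpha$ under every null density.

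\subsection{Stabilizing graphs and percolation}

Let $\cP$ be a Poisson process of unit intensity on $\R^d$, and $\cP^0=\cP\cup\{0\}$.

\begin{defn}[Penrose and Yukich \cite{py}]
$\G$ is \emph{stabilizing} if, for some almost surely finite $R$, the edges at $0$ in $\G((\cP^0\cap B(0,R))\cup A)$ are the same for all finite sets $A$ outside $B(0,R)$.
\end{defn}

Stabilization defines limit graphs $\G(\cP)$ and $\G(\cP^0)$. If $C(0)$ is the component of the origin in the latter, the \emph{percolation probability} and the \emph{mean component size} are
\[
\theta=\theta(\G)=\P(|C(0)|=\infty),\qquad \chi=\chi(\G)=\E|C(0)| .
\]
We express supercriticality by the usual finite-size condition. Let $Q_r=[-r,r]^d$. Call a configuration $\omega$ \emph{$r$-good} if the following holds in $\G((\omega\cap Q_{10r})\cup A)$ for every finite $A$ outside $Q_{10r}$: the cube $Q_r$ contains a path of Euclidean diameter at least $r/2$, and any two paths of such diameter in $Q_{3r}$ are connected inside $Q_{5r}$.

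\begin{defn}\label{super}
A stabilizing graph functional is \emph{supercritical} if
\begin{enumerate}
\item[(i)] for some $k_0$, the open ball having an edge as its diameter never contains more than $k_0$ vertices;
\item[(ii)] $\P(\cP\text{ is $r$-good})\to1$ as $r\to\infty$.
\end{enumerate}
\end{defn}

We use the following examples.

\subsubsection{Nearest neighbor graphs}
The graph $\cN_K$ has an edge from each point to each of its $K$ nearest neighbors. It does not percolate for $K=1$ and does for large $K$ \cite{hm}.

\subsubsection{Unions of spanning trees}
The $K$-MST of \cite{fr} is $T_1\cup\dots\cup T_K$, where $T_j$ is the minimum spanning forest of the complete graph with the edges of $T_1,\dots,T_{j-1}$ removed.

\subsubsection{Proximity graphs}
For an integer $h\ge2$, the graph $\cT_h$ joins $x$ and $y$ unless one can go from $x$ to $y$ through the sample in at most $h$ steps, each shorter than $|x-y|$. These are the creek-crossing graphs of \cite{hngs}. They contain the MST, and $\cT_2$ is the relative neighborhood graph. The Gabriel graph joins $x$ and $y$ when the open ball with diameter $xy$ is empty.

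\subsection{Summary of results}

\begin{enumerate}
\item[1.] The Pitman efficiency of a test based on a stabilizing graph is at most $\theta(\G)$ (Theorem \ref{upper}). For supercritical graphs this value is attained, under a condition that is vacuous when $f$ has no conformal symmetry (Theorem \ref{lower}). The efficiency is one for $\cT_h$, for the Gabriel graph, and for the $K$-MST with $K$ a large constant.
\item[2.] For supercritical graphs, an explicit test that needs no knowledge of $f$, $s$ or $d$ has detection threshold $N^{-1/2}$ in every direction (Theorem \ref{ks}).
\item[3.] For the $1$-NN graph, and any other subcritical $K$-NN graph, we find the limit of the power envelope at the scale $N^{-\beta_d}$, for scores that vanish near $\partial S$ (Theorem \ref{sub}). Here the exponent \eqref{betad}, with its transition at dimension eight, is a limit on all tests.
\end{enumerate}

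The proof of Theorem \ref{lower} locates the observations from the graph. This is related to work on embedding unweighted $K$-NN graphs, where the recovery theorems of \cite{hsj,ac} require $K$ to grow as a power of $N$. Graph distances for growing $K$ are studied in \cite{avl,acpv}. Our argument applies to graphs of bounded degree, and uses no property of the edge rule beyond Definition \ref{super}.

\subsection{Organization}
Section \ref{sec:eff} treats efficiency, Section \ref{sec:ks} the explicit test, and Section \ref{sec:sub} the subcritical case. The proofs are in the appendices.

\section{Efficiency at the parametric scale}\label{sec:eff}

Let $\eps=N^{-1/2}$. By \eqref{lr}, the best test that sees all the data has limiting power $\Phi(z_\alpha+\sqrt{pq}\,\|s\|)$. If only a fraction $e$ of the observations is retained at random, this becomes $\Phi(z_\alpha+\sqrt{epq}\,\|s\|)$. A test with the latter power has Pitman efficiency $e$.

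\begin{thm}\label{upper}
If $\G$ is stabilizing and $\eps=N^{-1/2}$, then
\[
\limsup_{N\to\infty}\Pi_N(\G)\le\Phi\big(z_\alpha+\sqrt{\theta(\G)\,pq}\;\|s\|\big).
\]
\end{thm}

Thus, if the graph does not percolate, every test based on it has zero efficiency. For the converse, define a metric on $S$ by
\[
\rho(x,y)=\inf\int_c f^{1/d}\,|dc| ,
\]
the infimum being over curves $c$ in $S$ from $x$ to $y$. Let $\Gamma$ be the isometry group of $(S,\rho)$. Its elements are the conformal self-maps of $S$ that preserve the distribution $f$.

\begin{thm}\label{lower}
Let $\G$ be supercritical and $\eps=N^{-1/2}$. If $s\circ\gamma=s$ for all $\gamma\in\Gamma$, and in particular if $\Gamma$ is trivial, then
\[
\lim_{N\to\infty}\Pi_N(\G)=\Phi\big(z_\alpha+\sqrt{\theta(\G)\,pq}\;\|s\|\big).
\]
The limit is attained by tests that have level exactly $\alpha$ under every null density.
\end{thm}

\begin{ppn}\label{examples}
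There is a constant $K_0(d)$ such that the following hold.
\begin{enumerate}
\item[(a)] For $K\ge K_0(d)$, $\cN_K$ is supercritical, and $\theta(\cN_K)\to1$ as $K\to\infty$.
\item[(b)] For $K\ge K_0(d)$, the $K$-MST is supercritical with $\theta=1$.
\item[(c)] The Gabriel graph and the graphs $\cT_h$, $h\ge2$, are supercritical with $\theta=1$. Given $\eta>0$ and $h$ large enough, $\cT_h(Z)$ has at most $(1+\eta)N$ edges with probability tending to one.
\end{enumerate}
\end{ppn}

So adding $\eta N$ suitable edges to the MST gives a graph that supports a fully efficient test. This number of edges is essentially optimal. Components with more than $k$ vertices have at least $1-1/k$ edges per vertex, so a stabilizing graph with $cN$ edges has $\theta\le c$.

\begin{remark}[Symmetries]
The group $\Gamma$ enters because a graph has no preferred frame. If a reflection preserves $f$ and changes the sign of the score, then the labeled graph has the same law in the two opposite directions. For the truncated normal families of \cite{b20} with $d\ge3$, Liouville's theorem shows that $\Gamma$ consists of the Euclidean isometries of $S$ that fix the location parameter. Theorem \ref{lower} thus covers the scale problem for every $S$, and the location problem when $S$ has no such isometry other than the identity.
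\end{remark}

\subsection{Proof outline}
For Theorem \ref{upper}, isomorphic components can be permuted without changing the graph. Averaging over these permutations removes the signal on all small components.

For Theorem \ref{lower}, draw a second configuration $Z'$ from the conditional law of $Z$ given the unlabeled graph. At a large but fixed microscopic scale, graph distance is nearly a constant multiple of $\rho$ around most vertices of both configurations. This forces the map $Z_i\mapsto Z_i'$ to be nonexpanding in the limit. It also preserves $f$, so it is an isometry, and the score can be evaluated at $Z_i'$ in place of $Z_i$. No limit theorem for long graph distances is needed. This is useful because the boundary of $S$ can provide shortcuts \cite{acpv}.

\section{A test with the parametric detection threshold}\label{sec:ks}

The optimal test above depends on $f$ and $s$, and we make no claim about computing it. The optimal rate is much easier to reach. Choose vertices $o_1,\dots,o_M$ independently and uniformly at random, and reject for large values of
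\begin{equation}\label{ksstat}
T_N=\frac1M\sum_{m=1}^M\ \max_{r\ge0}\ \frac1{\sqrt n}\Big|\sum_{i:\,D(o_m,i)\le r}\xi_i\Big| .
\end{equation}
The statistic is computed by $M$ breadth-first searches. It is a relative of the radial Smirnov statistic of \cite{fr} and of the ball divergence \cite{ball}.

\begin{thm}\label{ks}
Let $\G$ be supercritical and let $M=M_N\to\infty$, however slowly. If $\eps\sqrt N\to\infty$, then the conditional level $\alpha$ test based on \eqref{ksstat} has power tending to one. The same holds against every fixed density $g\ne f$ that is continuous on $S$ and vanishes elsewhere.
\end{thm}

No symmetry condition is needed here. For $K\ge K_0(d)$, the thresholds $N^{-1/4}$, $N^{-1/2+2/d}$ and $N^{-2/d}$ of \cite{b20} are therefore all due to the choice of statistic.

\section{The power envelope without percolation}\label{sec:sub}

Call $\cN_K$ \emph{subcritical} if, for some $c,C>0$,
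\begin{equation}\label{subcrit}
\P(\operatorname{diam}C(0)>r)\le C\exp(-r^c)\qquad\text{for all }r>0 .
\end{equation}
This holds for $K=1$ in every dimension \cite{kmn}. It implies $\chi<\infty$, and clearly $\chi\ge K+1$.

The \emph{type} $\tau_i$ of a vertex $i$ is the isomorphism class of its component, rooted at $i$. Let $p_\tau$ be the probability that the origin has type $\tau$ in the limit graph, and set
\[
n_\tau=\#\{i:\tau_i=\tau\},\qquad S_\tau=\sum_{i:\,\tau_i=\tau}t_i .
\]
Under the hypotheses of the next theorem, Lemma \ref{expansion} shows that
\[
m(\tau)=\lim_{N\to\infty}\frac{\E S_\tau}{N^{1-2/d}\,p_\tau}\quad(p_\tau>0),\qquad J(s)=\sum_\tau p_\tau\,m(\tau)^2
\]
exist and are finite. We put $m(\tau)=0$ when $p_\tau=0$.

\begin{thm}\label{sub}
Let $\cN_K$ be subcritical. Suppose that $f\in C^2(S)$, and that $s_N=s\in C^2(S)$ vanishes near $\partial S$.
\begin{enumerate}
\item[(a)] If $\eps=O(N^{-\beta_d})$, then $\Pi_N(\cN_K)-\Phi(z_\alpha+\sigma_N)\to0$, where
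\[
\sigma_N^2=\tfrac12\,p^2q^2(\chi-1)\|s\|^4\,N\eps^4+pq\,J(s)\,N^{1-4/d}\eps^2 .
\]
\item[(b)] If $\eps N^{\beta_d}\to\infty$, and either $d\le8$ or $J(s)>0$, then $\Pi_N(\cN_K)\to1$.
\item[(c)] $J(s)>0$ whenever $\int f^{-2/d}\,\nabla f\cdot\nabla s\ne0$.
\end{enumerate}
\end{thm}

At the threshold, the first term of $\sigma_N^2$ dominates for $d\le7$ and the second for $d\ge9$. Both contribute for $d=8$. For such scores, the integral in (c) is proportional to the coefficient that separates favorable from unfavorable directions in \cite{b20}. Since $J(-s)=J(s)$, the envelope makes no such distinction. It is approached, as $k\to\infty$, by the statistics
\begin{equation}\label{Uk}
U_k=\sum_{C:\,|C|\le k}\Big(\eps^2\|s\|^2\sum_{\{i,j\}\subset C}\xi_i\xi_j+\eps N^{-2/d}\sum_{i\in C}m(\tau_i)\,\xi_i\Big),
\end{equation}
where $C$ ranges over components. These count all pairs in a component, whether adjacent or not.

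\subsection{Proof outline}
For small components, we compute the second moment of the symmetrized likelihood ratio and match it with that of $e^{U_k}$, as in the small subgraph conditioning method \cite{janson}. This fails for large components. Most of them may be isomorphic to no other, and there may be too many to ignore at the scale $N^{-1/4}$. We move them instead by exchanging the contents of distant balls. The exchange alters the counts of small components, but those counts have entropy only $N^{o(1)}$, which makes them nearly independent of the labels being moved.

\begin{remark}[Cases not covered]
We do not determine the envelope for $\cN_K$ with $2\le K<K_0(d)$ unless \eqref{subcrit} or Definition \ref{super} is verified. We also do not determine it for the MST itself. Theorem \ref{upper} applies in both cases.
\end{remark}

\appendix

\section{Proof of Theorem \ref{upper}}

In all the proofs $L=N^{1/d}$. Constants $c,C$ do not depend on $N$ and may change from line to line. ``With high probability'' means with probability tending to one.

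\subsection{Local limits}

\begin{lem}\label{local}
Let $\G$ be stabilizing and let $x$ be an interior point of $S$. Dilate $Z-x$ by $Lf(x)^{1/d}$. The resulting graph can be coupled with $\G(\cP)$ so that, with high probability, the vertices in any fixed ball and their incident edges agree. The same holds with a point added at $x$, and at two distinct points with independent limits. In particular, for every finite type $\tau$ and continuous $w$,
\begin{equation}\label{lln}
\frac1N\sum_{i:\,\tau_i=\tau}w(Z_i)\to p_\tau\int wf\qquad\text{in probability.}
\end{equation}
\end{lem}

\begin{proof}
This is the argument of \cite[Section 3]{py}. On any fixed ball the dilated intensity tends to one uniformly, so the dilated process converges to $\cP$ there in total variation. Take this ball large enough to contain the stabilization balls of the relevant vertices, outside an event of arbitrarily small probability. Balls around distinct points are eventually disjoint. The Mecke formula then gives convergence of the first two moments in \eqref{lln}.
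\end{proof}

\subsection{Symmetrization}

Fix $k$ and condition on $Z$. Let $A$ be the union of the components with at most $k$ vertices, and let $\pi$ be a uniformly random automorphism of the graph on $A$. Define
\[
\bar\Lambda=\E_\pi\prod_{i\in A}(1+\eps t_{\pi(i)}\xi_i),\qquad O=\sum_{i\in A}t_it_{\pi(i)} .
\]

\begin{lem}\label{sym}
The power of a test based on $\G$ is unchanged if the factors in \eqref{lr} indexed by $A$ are replaced by $\bar\Lambda$. Moreover,
\begin{equation}\label{second}
\E_0(\bar\Lambda^2\mid Z)=\E_\pi\prod_{i\in A}(1+pq\eps^2t_it_{\pi(i)}),\qquad \E_\pi O=\sum_{|\tau|\le k,\ n_\tau>0}\frac{S_\tau^2}{n_\tau},
\end{equation}
and for all real $a$,
\begin{equation}\label{azuma}
\E_\pi e^{a(O-\E_\pi O)}\le\exp\Big(Ca^2\sum_{i\in A}|\tau_i|\Big).
\end{equation}
\end{lem}

\begin{proof}
Permuting the labels by $\pi$ changes neither the test nor the null law, which gives the first claim. The first identity in \eqref{second} follows by writing the square with two independent automorphisms. The second holds because $\pi(i)$ is uniform among the vertices of type $\tau_i$.

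For \eqref{azuma}, reveal $\pi$ on one component at a time. Two possible outcomes at a given step can be coupled so that the completed automorphisms differ on at most two isomorphic components. The martingale increment is therefore bounded by a constant times the size of the component, and Azuma's inequality applies.
\end{proof}

\subsection{Completing the proof}
Let $\eps^2=1/N$ and fix $k$. There are finitely many types with $|\tau|\le k$. For each of them $S_\tau^2/n_\tau\le C|S_\tau|=o_P(N)$, by \eqref{lln} and $\int sf=0$. Lemma \ref{sym} gives
\[
\E_0(\bar\Lambda^2\mid Z)\le\E_\pi e^{pqO/N}\le 1+o_P(1).
\]
As $\bar\Lambda$ has conditional mean one, $\E_0|\bar\Lambda-1|\to0$.

The product $\Lambda'$ of the remaining factors in \eqref{lr} has conditional mean one and is conditionally independent of $\bar\Lambda$. So the power of any test differs by $o(1)$ from its power against the likelihood ratio $\Lambda'$. By \eqref{lln} and the Lindeberg theorem, $\log\Lambda'$ converges under $\P_0$ to a normal law with mean $-v/2$ and variance
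\[
v=pq\,\|s\|^2\,\P(|C(0)|>k).
\]
The Neyman--Pearson lemma gives $\limsup\Pi_N\le\Phi(z_\alpha+\sqrt v)$. Now let $k\to\infty$. \qed

\section{Proofs of Theorems \ref{lower} and \ref{ks}}

\subsection{Renormalization}\label{renorm}

We use a standard block argument, in the manner of Antal and Pisztora \cite{ap}. Two sites of $\Z^d$ are adjacent when their $\ell^\infty$ distance is one. Suppose sites are good or bad, with a bounded range of dependence, and each is bad with sufficiently small probability. There are at most $C^m$ connected sets of $m$ sites containing a given site, and every finite set contains a fixed proportion of sites with independent states. Hence
\begin{equation}\label{peierls}
\P(\text{some connected $m$-set containing $z$ has at least $m/2$ bad sites})\le e^{-m}.
\end{equation}

A \emph{hole} is a bad component together with the sites that it separates from infinity. By \eqref{peierls}, the diameter of the largest hole containing a given site has an exponential tail. Two holes are either nested, or disjoint and nonadjacent. The sites outside a hole and adjacent to it are good, and they form a connected set \cite{timar}. Let $b(z)=z$ if $z$ lies in no hole. Otherwise let $b(z)$ be a site of this outer boundary for the largest hole containing $z$. For adjacent $z,z'$, the sites $b(z)$ and $b(z')$ are then adjacent or lie on the same outer boundary.

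Let $S_N$ be the set of points of $S$ at distance at least $L^{-1/2}$ from $\partial S$.

\begin{lem}\label{blocks}
Let $\G$ be supercritical. On an event of high probability, to which we restrict all expectations, there are vertices $i(x)$ and radii $\zeta(x)\ge1$, for $x\in S_N$, with $\P(\zeta(x)>m)\le Ce^{-cm}$ and the following properties.
\begin{enumerate}
\item[(a)] The ball $B_x=B(x,\zeta(x)/L)$ contains $i(x)$. It contains a path from $i(x)$ to $i(y)$ whenever $|y-x|\le1/L$, and a path from $i(x)$ to every vertex of $B(x,1/L)$ whose component leaves $B_x$.
\item[(b)] If $B(x,2\eta)$ is a fixed ball with closure in the interior of $S$, then with high probability every path from $B(x,\eta)$ to the complement of $B(x,2\eta)$ has at least $c\eta L$ edges.
\item[(c)] For $a\ge1$ and every $m$, the maximum of $D(i(x),i(y))$ over $|y-x|\le a/L$ has $L^m$ norm at most $C_ma$.
\end{enumerate}
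The same statements hold for $\G(\cP)$ with $L=1$, where in (b) we let $\eta\to\infty$.
\end{lem}

\begin{proof}
Fix a large $r$ and attach to $z\in\Z^d$ the cell $(rz+Q_{r/2})/L$. Call $z$ good if $LZ-rz$ is $r$-good and has more than $k_0$ points in every open ball of diameter $r/10$ inside $Q_{10r}$. Sites with $(rz+Q_{10r})/L\not\subset S$ are declared good.

Since $f$ is continuous and bounded below, \eqref{peierls} holds once $r$ and then $N$ are large. We work on the event that all holes have diameter at most $\log^2N$. On this event the artificially good sites play no role for $x\in S_N$.

The ball on a subsegment of an edge lies inside the ball on the whole edge. So, by Definition \ref{super}(i), an edge meeting $(rz+Q_{5r})/L$ has length at most $r/(10L)$ when $z$ is good. For good $z$, pick a vertex $v(z)$ on a long path in $(rz+Q_r)/L$. By goodness, $v(z)$ is connected inside $(rz+Q_{5r})/L$ to $v(z')$ for each adjacent good $z'$. It is also connected there to any path that meets the cell of $z$ and leaves $(rz+Q_{2r})/L$.

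For $x$ in the cell of $z$, set $i(x)=v(b(z))$. Let $\zeta(x)$ be a large multiple of one plus the largest diameter of a hole containing $z$ or a neighbor of $z$. A path that leaves a hole meets a cell of its outer boundary, so (a) follows.

A path as in (b) meets a connected set of at least $c\eta L$ cells inside $B(x,2\eta)$. By \eqref{peierls} and a union bound over the starting cell, half of them are good. An edge meeting a good cell meets boundedly many cells, which gives (b).

By (a), $D(i(x),i(y))\le|Z\cap B_x|$ when $|y-x|\le1/L$, and this count has bounded moments of all orders. Hence $\|D(i(x),i(y))\|_m\le C_m(1+L|x-y|)$ for all $x,y$. For $m>d$, chaining along dyadic grids bounds the norm in (c) by $C_ma\sum_j2^{-j(1-d/m)}$.
\end{proof}

\begin{lem}\label{shape}
If $\G$ is supercritical, then $\G(\cP)$ has a unique infinite component $\mathcal C$. There is $\mu\in(0,\infty)$ such that
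\[
\max_{u,v\in\mathcal C\cap B(0,\ell)}\big|D(u,v)-\mu|u-v|\big|=o_P(\ell)\qquad\text{as }\ell\to\infty .
\]
\end{lem}

\begin{proof}
By Lemma \ref{blocks}(a), all the $i(x)$ lie in one component, and every infinite component meets it. Let $\tilde x$ be the vertex of $\mathcal C$ nearest to $x$. It lies in $B_x$, so parts (a) and (c) show that $D(\tilde x,i(x))$ has bounded moments of all orders.

The process $D(\tilde x,\tilde y)$ is thus integrable and subadditive, and its law is invariant under rigid motions. By Kingman's theorem, $D(\tilde x,\tilde y)/|x-y|$ converges in probability, as $|x-y|\to\infty$, to a constant $\mu$ that does not depend on the direction. Part (b) gives $\mu>0$.

Apply this convergence to the $O(\eta^{-d})$ points of an $\eta\ell$-net of $B(0,\ell)$. By (a) and (c), the error in passing from the net to all of $\mathcal C\cap B(0,\ell)$ has $L^m$ norm at most $C_m\eta^{1-d/m}\ell+o(\ell)$. Take $m>d$ and let $\eta\to0$.
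\end{proof}

Let $I$ be the set of vertices whose component has more than $a_N$ vertices. By \eqref{lln}, we may let $a_N\to\infty$ so slowly that
\begin{equation}\label{equi}
\frac1N\sum_{j\in I}\delta_{Z_j}\to\theta f(x)\,dx\qquad\text{weakly, in probability.}
\end{equation}
The counts $|Z\cap B_x|$ have bounded moments and $a_N\to\infty$. So Lemma \ref{blocks}(a) shows that all but $o_P(N)$ vertices $j\in I$ satisfy
\begin{equation}\label{attach}
D(j,i(x))\le\log N\qquad\text{for all }x\in B(Z_j,1/L).
\end{equation}

\subsection{Two configurations with the same graph}

Regard $\G(Z)$ as a graph on $\{1,\dots,n\}$. Given this graph, draw $Z'=(Z_1',\dots,Z_n')$ from the conditional law of $Z$, independently of $Z$ and of the labels. Then $Z'$ has the same law as $Z$ and produces the same graph. In particular \eqref{equi} holds for $Z'$, with the same set $I$.

\begin{ppn}\label{rigid}
If $\G$ is supercritical, then $\displaystyle\inf_{\gamma\in\Gamma}\frac1N\sum_{j\in I}|Z_j'-\gamma(Z_j)|\to0$ in probability.
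\end{ppn}

\begin{proof}
Construct $i(x)$ from $Z$. Put $\Psi(x)=Z'_{i(x)}$ on $S_N$, and extend $\Psi$ by a constant to the rest of $S$. For a unit vector $v$ and an integer $\ell$, define
\[
X_\ell(x)=\frac L\ell\,\rho\big(\Psi(x),\Psi(x+\ell v/L)\big)
\]
when both arguments lie in $S_N$, and $X_\ell(x)=0$ otherwise.

\emph{Step 1: $\E\int X_\ell^2\le C$, uniformly in $\ell$ and $v$.}
Let $\lambda_j/L$ be the length of the longest edge at $j$ in the configuration $Z'$. Since $S$ is convex, the ball with diameter $xy$ has intensity measure at least $c(L|x-y|)^d$ for all $x,y\in S$. Definition \ref{super}(i) and the Mecke formula give $\E\sum_j\lambda_j^4\le CN$. They also give $\max_j\lambda_j\le\log N$ with high probability.

If $|y-x|\le1/L$, then Lemma \ref{blocks}(a) gives $L\rho(\Psi(x),\Psi(y))\le CF(x)$, where $F(x)=\sum_{j:\,Z_j\in B_x}\lambda_j$. By the Cauchy--Schwarz inequality,
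\[
\int F^2\le\sum_j\lambda_j^2w_j,\qquad w_j=\int|Z\cap B_x|\,\one\{Z_j\in B_x\}\,dx .
\]
The balls $B_x$ and $B_y$ meet with probability at most $Ce^{-cL|x-y|}$. Hence
\[
\E\sum_jw_j^2\le C\iint e^{-cL|x-y|}\,dx\,dy\le C/N .
\]
A second application of Cauchy--Schwarz gives $\E\int F^2\le C$. The claim follows by adding $\ell$ steps and using Minkowski's inequality.

\emph{Step 2: $\lim_{\ell\to\infty}\limsup_{N\to\infty}\E\int(X_\ell-f^{1/d})_+=0$.}
Fix $\eta\in(0,1)$. Below, ``small'' means tending to zero when $N\to\infty$ and then $\ell\to\infty$.

Fix an interior point $x$ and put $y=x+\ell v/L$. The vertices $i(x)$ and $i(y)$ are within $O_P(1/L)$ of $x$ and $y$, and their component has macroscopic diameter. In $\G(\cP)$, the vertices of a fixed ball whose components reach a sufficiently distant sphere all belong to $\mathcal C$, outside an event of arbitrarily small probability. So Lemmas \ref{local} and \ref{shape} give, except with small probability,
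\begin{equation}\label{up}
D(i(x),i(y))\le\mu f(x)^{1/d}\ell+\eta\ell .
\end{equation}

Put $C_0=\mu\max f^{1/d}+1$. Call a vertex $j$ \emph{regular} if
\begin{equation}\label{down}
\mu L\,\rho(Z_j',Z_{j'}')\le D(j,j')+\eta\ell\qquad\text{whenever }D(j,j')\le C_0\ell .
\end{equation}
The corresponding property of the origin in $\G(\cP^0)$ fails with small probability. This is immediate when $C(0)$ is finite, and otherwise follows from Lemmas \ref{blocks}(b) and \ref{shape}. By Lemma \ref{local}, applied to $Z'$, the number $n_*$ of irregular vertices has $\E n_*/N$ small.

For any $m$, the expected volume of the set of $x$ with $i(x)$ irregular is at most $Ce^{-cm}+Cm^d\,\E n_*/N$. So this volume is small as well. Combining \eqref{up} and \eqref{down}, we get $X_\ell\le f^{1/d}+2\eta/\mu$ off a set of small $\P\otimes dx$ measure. Step 1 controls the contribution of that set.

\emph{Step 3: passage to the limit.}
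Let $l(x,y)$ be the integral of $f^{1/d}$ along the segment $xy$. Fix $y-x$, divide the segment into steps of length $\ell/L$, and integrate over $x$. Step 2 controls the full steps and Step 1 the incomplete last step. Integrating over $y-x$ by dominated convergence gives
\begin{equation}\label{short}
\iint_{S\times S}\big(\rho(\Psi(x),\Psi(y))-l(x,y)\big)_+\,dx\,dy\to0\qquad\text{in probability.}
\end{equation}

It suffices to argue along a subsequence on which all the convergences established so far hold almost surely. We may also assume that $\int|Z\cap B(x,1/L)|^2dx$ stays bounded, since it converges in probability. Fix such a realization.

By \eqref{short}, $\Psi$ is within $Ch+o(1)$, in $L^1$, of its average over balls of radius $h$. So a further subsequence converges in $L^1$ to a map $\psi:S\to S$, and $\rho(\psi(x),\psi(y))\le l(x,y)$ almost everywhere. Hence $\psi$ has a Lipschitz version satisfying this everywhere. Adding along polygonal curves gives
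\[
\rho(\psi(x),\psi(y))\le\rho(x,y).
\]
By \eqref{attach} and the bound on $\max_j\lambda_j$,
\[
\frac1N\sum_{j\in I}|Z_j'-\psi(Z_j)|\le C\int|\Psi(x)-\psi(x)|\;|Z\cap B(x,1/L)|\,dx+o(1)\to0 .
\]
Now \eqref{equi} for $Z$ and $Z'$, together with $\theta>0$, shows that $\psi$ preserves the distribution $f$. Its image is closed and has full measure, so it is onto. A nonexpanding map of a compact metric space onto itself is an isometry \cite[Theorem 1.6.15]{bbi}. Thus $\psi\in\Gamma$.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}
Reject for large values of $V=N^{-1/2}\sum_{j\in I}\xi_js(Z_j')$, calibrating conditionally on the graph and on $Z'$. This is a randomized test based on $\G$. Given $Z$ and $Z'$, the statistic is a sum of independent, uniformly small terms. By \eqref{equi}, its variance tends to $\theta pq\|s\|^2$ under both hypotheses.

Its conditional mean is zero under $\P_0$. Under $\P_1$ it is
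\[
\frac{pq}N\sum_{j\in I}t_N(Z_j)\,s(Z_j')\to\theta pq\|s\|^2,
\]
by Proposition \ref{rigid}, the invariance of $s$, and \eqref{equi}. The power therefore tends to $\Phi(z_\alpha+\sqrt{\theta pq}\,\|s\|)$. Theorem \ref{upper} gives the matching upper bound. \qed

\subsection{Proof of Theorem \ref{ks}}
Under the null, Doob's inequality bounds the conditional mean of $T_N$ by $2\sqrt{pq}\le1$. So the critical value is at most $1/\alpha$, and it suffices to show that $T_N\to\infty$ in probability under $\P_1$.

Choose a ball $B(x,3\eta)\subset S$ on which $t_N\ge c$ for large $N$. Let $\eta'<\eta$, and let $I'$ consist of the vertices of $I$ in $B(x,\eta')$ that satisfy \eqref{attach}. By \eqref{equi}, $|I'|\ge c(\eta')N$ with high probability.

By Lemma \ref{blocks}(b) and (c), there is a radius $r_N=c'\eta L$ such that the following has probability at least $1-C\eta'/\eta-o(1)$: for every $o\in I'$, the graph ball of radius $r_N$ about $o$ contains $I'$ and lies in $B(x,2\eta)$. The sum of the labels on such a ball has conditional mean at least $c\eps|I'|$ and conditional variance at most $n$.

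Since $M\to\infty$, a positive fraction of the $o_m$ fall in $I'$ with high probability. Hence $T_N\to\infty$ in probability on this event. Now let $\eta'\to0$. For a fixed alternative, take $\eps=1$ and apply the same argument with the pooled density in place of $f$. \qed

\section{Proof of Proposition \ref{examples}}

\subsection{Short edges and stabilization}
Definition \ref{super}(i) holds with $k_0=K$ for $\cN_K$, and with $k_0=0$ for $\cT_h$ and the Gabriel graph.

For the $K$-MST, consider the $T_j$-neighbors of a vertex inside a cone of angular diameter less than $\pi/3$. Any two of them are joined in an earlier forest, since otherwise $T_j$ would contain the longest side of an available triangle. A clique covered by $j-1$ forests has at most $2j$ vertices. So the degrees of the $K$-MST are at most $CK^2$. If $xy\in T_j$ and $z$ lies in the ball with diameter $xy$, then $xz$ or $yz$ belongs to an earlier forest. Thus $k_0\le CK^2$.

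In each case, Definition \ref{super}(i) leaves only finitely many candidate edges at the origin, whatever the configuration far away. For $\cN_K$, $\cT_h$ and the Gabriel graph, each candidate is decided within a bounded multiple of its length. So these graphs stabilize.

For the $K$-MST we use induction on $j$ and the argument of Alexander \cite{alexander}. In $\cP$, call a pair available if it is not in $T_1,\dots,T_{j-1}$. Let $F$ be the set of available pairs whose endpoints are not joined by shorter available pairs. Let $W\subset F$ consist of those for which one endpoint can reach only finitely many vertices by shorter available pairs.

The stationary forest $F$ has mean degree at most two. The shortest available pair leaving any finite set belongs to $W$. So all components of $W$ are infinite, and its mean degree is at least two. Hence $F=W$ almost surely. Each available pair is then excluded from $T_j$ by a finite cycle or forced into it by a finite cut. By the induction hypothesis, these certificates are unaffected by distant points.

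\subsection{Parts (a) and (b)}
The $K$-MST contains the undirected $K$-NN graph, because each $T_j$ uses the shortest available edge at every vertex.

Cut $\R^d$ into cubic cells of volume $K/C_1$, with $C_1=C_1(d)$ large, and group them into blocks of side about $K^2$. Call a block good if every cell in the blocks within two steps of it has between half and twice its expected number of points. The probability that a block is bad is at most $K^Ce^{-cK}$, and the range of dependence, measured in blocks, is bounded.

For both graphs and large $K$, two facts hold at a good block, regardless of distant points. First, in the blocks within one step, points in equal or adjacent cells are joined. Second, every edge meeting the block has both endpoints within one step, since $k_0\le CK^2$.

By Section \ref{renorm}, with probability tending to one as $r\to\infty$, all holes meeting $Q_{10r}$ have diameter at most $\log^2r$. Every path of diameter $r/2$ in $Q_{3r}$ then meets a block lying in no hole. All such blocks are connected by good blocks inside $Q_{4r}$. This proves Definition \ref{super}(ii).

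The block containing the origin lies in no hole with probability tending to one as $K\to\infty$, so $\theta(\cN_K)\to1$. The $K$-MST has $\theta=1$ because the components of $T_1$ are infinite.

\subsection{Part (c)}
Put $a=\log r$. With probability tending to one, any two points of $\cP\cap Q_{3r}$ are joined inside $Q_{4r}$ by steps of length at most $a$. A step that is not an edge of $\cT_h$ can be replaced by at most $h$ shorter steps, and we repeat this replacement as long as possible.

Suppose the procedure leaves $Q_{5r}$. It then produces a sequence of pairs with decreasing lengths, at most $a$, whose first endpoints move by at most $(h+1)a$ at a time. Record the cubes of side $(h+1)a$ containing these endpoints and erase loops. For large $r$, the first $Cm$ cubes of the resulting path, where $m=\lceil a^{3d}\rceil$, include $m$ cubes that are mutually at least three steps apart. The corresponding pairs are disjoint and have decreasing lengths.

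By the Mecke formula, the expected number of such configurations is at most
\[
Cr^d\,\frac{(C_ha^{2d})^m}{m!}\to0 .
\]
So the procedure stays in $Q_{5r}$ and terminates, whatever the configuration outside $Q_{10r}$. All points of $Q_{3r}$ are then connected inside $Q_{5r}$, and the same bound keeps some long path inside $Q_r$. This gives Definition \ref{super}(ii) and $\theta=1$ for $\cT_h$. The same follows for the Gabriel graph, which contains $\cT_2$.

Finally, the graphs $\cT_h(\cP)$ have uniformly bounded degrees and decrease to a stationary forest. Their mean degrees therefore decrease to a limit at most two. Lemma \ref{local} gives the bound on the number of edges. \qed

\section{Proof of Theorem \ref{sub}}

In this appendix $X\lesssim Y$ means $X\le(\log N)^CY$ for large $N$. We write $t=t_N$ and $\phi=\phi_N$. The proof of (a) uses only the following facts: $t\to s$ and $\phi\to f$ in $C^2$, $\int t\phi=0$, $t$ is supported in the support of $s$, and
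\begin{equation}\label{scale}
\eps^2+\eps L^{-2}=O(N^{-1/2}).
\end{equation}
Fix a compact neighborhood $S'$ of the support of $s$ in the interior of $S$.

Put $k_N=\lceil(\log N)^{1/3}\rceil$. A component is \emph{large} if it has more than $k_N$ vertices, and \emph{small} otherwise. There are $N^{o(1)}$ isomorphism classes of small labeled components. By \eqref{subcrit}, the quantity $\delta=\P(|C(0)|>k_N)+N^{-1}$ decays faster than every power of $\log N$.

\subsection{Preparations}

For a configuration containing $0$, let $R$ be the least integer $r$ such that the points in $B(0,r)$ determine the component of $0$, whatever is placed outside. This holds if the component lies in $B(0,r/2)$ and every ball of radius $r/10$ inside $B(0,r)$ has more than $K+1$ points. So $R$ has a stretched exponential tail for $\cP^0$. Choose $b$ with $(\log N)^2\le b\lesssim1$ and $\P(R>b)\le N^{-20}$.

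For $x\in S'$, put $u_x=(N\phi(x))^{-1/d}$. The process $(Z-x)/u_x$ has intensity $\phi(x+u_xy)/\phi(x)$ at $y$. Let $\Lambda_r$ be its density with respect to $\cP$ on $B(0,r)$, where $1\le r\lesssim1$, and let $n_r$ be the number of points in that ball. By Taylor's formula,
\begin{equation}\label{taylor}
\log\Lambda_r=u_x\sum_yy\cdot\nabla\log\phi(x)+O\big(L^{-2}r^2(n_r+r^d)\big).
\end{equation}
The first term is odd under $y\mapsto-y$. Also, an event determined by $B(0,r)$ that has probability $w$ under $\cP$ has probability $(1+o(1))w+O(N^{-10})$ under the rescaled process. This last statement holds at every $x\in S$ for which the corresponding ball lies in $S$.

\begin{lem}\label{expansion}
There are functions $m_N$, converging in $L^2(p_\tau)$ to a limit $m$, such that
\[
\sum_\tau\big|\E S_\tau-NL^{-2}p_\tau m_N(\tau)\big|=O(N^{-5}).
\]
\end{lem}

\begin{proof}
The event that $R=r$ and the origin has type $\tau$ is determined by $B(0,r)$ and is invariant under $y\mapsto-y$. In computing its probability, we may thus replace $\Lambda_r$ by its average $\Lambda_r^*$ over this reflection.

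The odd term in \eqref{taylor} cancels to first order. Hence $L^2(\Lambda_r^*-1)$ has $L^4$ norm at most $Cr^C$ for $r\le b$. It converges in $L^4$ for each fixed $r$, because $\phi\to f$ in $C^2$. Since $\sum_rr^C\P(R=r)^{1/2}<\infty$, the variables
\[
H_N=\one\{R\le b\}\int t(x)\phi(x)\,L^2(\Lambda_R^*-1)\,dx
\]
converge in $L^2$. Let $m_N$ be the conditional expectation of $H_N$ given the type of the origin. The claim follows from the Mecke formula and $\int t\phi=0$.
\end{proof}

\subsection{Removing the signal from large components}

For a function $w$ with $|w|\lesssim1$, let $\mathsf P_w$ be the law of the labeled graph when $t_i$ in \eqref{lr} is replaced by $w(Z_i)$ on the large components only. The actual alternative is $\mathsf P_t$.

\begin{ppn}\label{large}
$\|\mathsf P_t-\mathsf P_0\|_{\rm TV}\to0$.
\end{ppn}

Let $\kappa$ be the centered Gaussian density with covariance $(\log N)^2\mathrm I_d$, set to zero outside $B(0,(\log N)^2)$. Put $\kappa_y(x)=\kappa((x-y)/u_y)$. Fix an integer $M\lesssim1$ that is a sufficiently large multiple of $b\log N$. A function is \emph{paired} if it has the form
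\[
v=\sum_ac_a(\kappa_{y_a}-\kappa_{y_a'}),
\]
where $|c_a|\le C$, and all the centers $y_a,y_a'$ lie in $S'$ and are at least $M/L$ apart.

\begin{lem}\label{decomp}
The function $t$ is the sum of $\lesssim1$ paired functions and a remainder bounded by $\lesssim L^{-2}$.
\end{lem}

\begin{proof}
Put $c_y=t(y)\phi(y)$ for $y\in L^{-1}\Z^d\cap S'$. We first claim that $|t-\sum_yc_y\kappa_y|\lesssim L^{-2}$. Write $y=x+z/L$, and expand $t(y)\phi(y)\kappa(\phi(y)^{1/d}z)$ to second order in $y$ around $x$, with $z$ held fixed. By Poisson summation over $z$, the terms of order zero sum to $t(x)$. The terms of order one are odd in $z$ and sum to zero. The errors in these two statements, and the error from truncating the Gaussian, are $O(e^{-c\log^2N})$. The second-order terms contribute $\lesssim L^{-2}$.

Split the grid into the $M^d$ cosets of $(M/L)\Z^d$. The function $t\phi$ is $C^2$, has compact support, and integrates to zero. So on each coset the average of the $c_y$ is $O(M^2L^{-2})$.

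Within a coset, pair the largest coefficient with the smallest, the second largest with the second smallest, and so on. Replace the two coefficients in each pair by their average. This subtracts a paired function and preserves the mean. It also halves the range of the coefficients, at least: the new values lie between the midpoint of the minimum and the median and the midpoint of the median and the maximum. After $O(\log N)$ rounds all coefficients are $\lesssim L^{-2}$.
\end{proof}

\begin{lem}\label{swap}
If $v$ is paired and $|w|\lesssim1$, then $\|\mathsf P_{w+v}-\mathsf P_w\|_{\rm TV}\lesssim\delta^{1/2}+N^{-1/9}$.
\end{lem}

\begin{proof}
\emph{Step 1: exchanging balls.}
For each pair $a$, consider the two rescaled configurations $(Z-y_a)/u_{y_a}$ and $(Z-y_a')/u_{y_a'}$ on the ball of radius $6b\log N$. By the choice of $M$, the corresponding balls in $S$ are disjoint.

Given a radius $r$, the group $V=\Z_2^2$ acts on the two configurations. One generator exchanges their parts inside $B(0,r)$, and the other reflects both inner parts through the origin. This action preserves the law of two independent copies of $\cP$.

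Call $r$ \emph{admissible} if all eight resulting configurations satisfy two conditions:
\begin{itemize}
\item each point within distance $b$ of the sphere of radius $r$ has a small component, determined by the points within distance $b$ of it;
\item each ball of radius $b/10$ lying within distance $2b$ of that sphere has more than $K+1$ points.
\end{itemize}
This event is $V$-invariant, depends only on the points within $2b$ of the two spheres, and fails with probability $\lesssim\delta$. These events are independent for $r=5b,10b,\dots,5b\lceil\log N\rceil$. So, outside an event of probability $O(N^{-2})$, every pair has an admissible radius in this list, and every ball holds $\lesssim1$ points.

Let $V$ act on each pair at its largest admissible radius, and trivially if there is none. The action does not change which radius that is.

By the second condition, the $K$-NN ball of a point at distance more than $b$ from the chosen sphere does not meet the sphere. The outgoing edges of such a point are therefore preserved by the action. By the first condition, all other points lie in small components, both before and after the action. It follows that the large components are preserved. Those inside the spheres are moved by similarities, and the others do not move.

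Let $\cH$ be generated by the points outside all the balls and by the $V$-orbit of each pair. The exceptional event above belongs to $\cH$, and we work off it. Fix a representative of each orbit. Given $\cH$, the configuration is described by independent elements $g_a\in V$, with weights given by \eqref{taylor}. Summing over the reflection cancels the odd term to first order, so
\begin{equation}\label{fair}
\big|\P(g_a\text{ exchanges the inner parts}\mid\cH)-\tfrac12\big|\lesssim L^{-2}.
\end{equation}

\emph{Step 2: decoupling the small components.}
Let $Y_a$ list the labels on the large components inside the spheres of pair $a$, indexed by the vertices of the representative. Put $Y=(Y_a)$. Let $Y_0$ list the labels on the other large components, and let $W$ record the number of small labeled components in each isomorphism class. The labeled graph is a function of $\cH$, $Y_0$, $Y$ and $W$.

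Given $\cH$, the variable $Y_0$ is independent of $(Y,W)$. Its law is the same for $w$ and $w+v$, because $v$ vanishes outside the spheres. The conditional law of $W$ is also the same in the two models. Its entropy is $N^{o(1)}$, since it has $N^{o(1)}$ integer coordinates, each of mean at most $N$.

In either model, the law of $Y_a$ given $g_a$ dominates $1-\eta$ times its null law, for some $\eta\lesssim\eps$. So $Y$ can be generated by inspecting only $g_E=(g_a)_{a\in E}$, where $E$ is an independent random set containing each $a$ with probability $\eta$. We use the standard comparison with an erasure channel; see \cite{pw}. Write $\mathrm I$ for mutual information conditional on $\cH$. Since the $g_a$ are conditionally independent, the chain rule gives
\[
\mathrm I(W;Y)\le\mathrm I(W;g_E\mid E)\le\eta\sum_a\mathrm I\big(W;g_a\mid(g_{a'})_{a'<a}\big)\le\eta N^{o(1)}\le N^{-1/4+o(1)} .
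\]
By Pinsker's inequality, we may treat $W$ and $Y$ as independent given $\cH$ in both models, at a cost of $O(N^{-1/9})$ in total variation.

\emph{Step 3: comparing the labels.}
Given $\cH$, the $Y_a$ are independent. The densities of $Y_a$ in the two models, with respect to its null law, are $1+o(1)$. They differ by
\[
\eps\sum_i\xi_i\,\E(v(Z_i)\mid\cH)
\]
plus an error $\lesssim\eps^2$, where the sum has $\lesssim1$ terms. The value $v(Z_i)$ changes sign under the exchange and is unchanged by the reflection. By \eqref{fair} and \eqref{scale}, the difference is $\lesssim\eps L^{-2}+\eps^2\lesssim N^{-1/2}$.

The difference vanishes for pairs with no large inner component, and the expected number of other pairs is $\lesssim N\delta$. The expected relative entropy between the two conditional laws of $Y$ is therefore $\lesssim\delta$. Pinsker's inequality completes the proof.
\end{proof}

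\begin{proof}[Proof of Proposition \ref{large}]
Remove the paired functions of Lemma \ref{decomp} one at a time, using Lemma \ref{swap}. The total cost is $\lesssim\delta^{1/2}+N^{-1/9}$, which tends to zero. Removing the remainder costs relative entropy $\lesssim\eps^2L^{-4}N\delta\lesssim\delta$, even if $Z$ is revealed.
\end{proof}

\subsection{Proof of part (a)}

Pass to a subsequence along which $\eps^2\sqrt N$ and $\eps L^{-2}\sqrt N$ converge, and let $\sigma=\lim\sigma_N$. By Proposition \ref{large} and Lemma \ref{sym}, we may compute powers with the likelihood ratio $\bar\Lambda$ for $k=k_N$. We first show that
\begin{equation}\label{mom}
\E_0(\bar\Lambda^2\mid Z)\le e^{\sigma^2}+o_P(1).
\end{equation}
Put $a=pq\eps^2=O(N^{-1/2})$. The product in \eqref{second} is at most
\begin{equation}\label{logexp}
\exp\Big(aO-\frac{a^2}2\sum_{i\in A}t_i^2t_{\pi(i)}^2+Ca^3n\Big).
\end{equation}

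\emph{The mean of $O$.}
Types with $p_\tau\le N^{-3/4}$ account for $N^{1/4+o(1)}$ vertices in $S'$ in expectation. They contribute $o_P(1)$ to $a\E_\pi O$.

For the other small types, discard the vertices with $R>b$ and those within $Cb/L$ of $\partial S$. This can only decrease $n_\tau$, and with high probability it leaves every $S_\tau$ unchanged. The resulting sums have range of dependence $\lesssim1/L$, so their variances are $\lesssim Np_\tau$. By Chebyshev's inequality and Lemma \ref{expansion}, with high probability all these $N^{o(1)}$ types satisfy
\[
n_\tau\ge(1-o(1))Np_\tau,\qquad|S_\tau-NL^{-2}p_\tau m_N(\tau)|\le N^{1/10}\sqrt{Np_\tau}.
\]
Hence $a\E_\pi O\le aNL^{-4}J(s)+o_P(1)$.

\emph{The fluctuations of $O$.}
The sum $O$ splits into independent parts, one for each isomorphism class of components. Consider a fixed class of positive limiting frequency, with $n'$ components of size $j$. For all but $o_P(N)$ of them, $t$ varies by $o(1)$ within the component. Replacing $t$ by its component averages changes the centered sum by $o_P(\sqrt N)$, by the martingale argument of Lemma \ref{sym}.

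By \eqref{lln}, these averages have empirical mean $o_P(1)$ and second moment $\|s\|^2+o_P(1)$. Hoeffding's combinatorial central limit theorem \cite{hoeffding} shows that this part is asymptotically normal, with variance $n'j^2\|s\|^4+o_P(N)$.

By \eqref{azuma} and \eqref{subcrit}, the remaining classes are negligible as more and more classes are treated in this way. Thus $(O-\E_\pi O)/\sqrt N$ is asymptotically normal with variance $\chi\|s\|^4$. By \eqref{azuma}, its exponential moments converge as well.

Finally, Lemma \ref{sym} applied to $t^2$, together with \eqref{lln}, gives $N^{-1}\sum_{i\in A}t_i^2t_{\pi(i)}^2\to\|s\|^4$ in probability. Substituting these three facts in \eqref{logexp} proves \eqref{mom}.

Now fix $k$ and consider $U_k$ from \eqref{Uk}. Let $\sigma_k^2$ be defined like $\sigma^2$, with $\chi-1$ replaced by $\E(|C(0)|-1;\,|C(0)|\le k)$ and with the sum defining $J(s)$ restricted to $|\tau|\le k$. Given $Z$, the statistic $U_k$ is a sum over components of independent, uniformly small terms. By \eqref{lln} and the estimates of $S_\tau$ above, its conditional variance tends to $\sigma_k^2$ under both hypotheses. Its conditional mean is $0$ under $\P_0$ and tends to $\sigma_k^2$ under $\P_1$. So the test based on $U_k$ has limiting power $\Phi(z_\alpha+\sigma_k)$, and $\sigma_k\uparrow\sigma$.

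The conditional exponential moments of $U_k$ also converge. Expanding the square and using \eqref{mom},
\[
\E_0\big((\bar\Lambda-e^{U_k-\sigma_k^2/2})^2\mid Z\big)\le e^{\sigma^2}-e^{\sigma_k^2}+o_P(1).
\]
Letting $k\to\infty$, we find that $\log\bar\Lambda$ converges under $\P_0$ to a normal law with mean $-\sigma^2/2$ and variance $\sigma^2$. The Neyman--Pearson lemma gives $\limsup\Pi_N\le\Phi(z_\alpha+\sigma)$. \qed

\subsection{Proofs of parts (b) and (c)}

Fix $h>0$ and put $\eps'=hN^{-\beta_d}$. Independently at each vertex, replace the label by a fresh null label with probability $1-\eps'/\eps$. This replaces $\eps$ by $\eps'$ in \eqref{lr} and leaves $\phi$ and $t$ unchanged, so the proof of (a) applies. Letting $h\to\infty$ gives (b).

For (c), let $\Delta(\tau)$ be the in-degree of the root of $\tau$ minus $K$. This is a bounded function of the type, and
\[
\sum_\tau\Delta(\tau)S_\tau=\sum_{i\to j}(t_j-t_i).
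\]
By Lemma \ref{expansion}, the left side has mean $NL^{-2}\big(\sum_\tau p_\tau\Delta(\tau)m(\tau)+o(1)\big)$.

Given $Z_i=x$ and the distance $r$ to its neighbor of a given rank, that neighbor has density proportional to $\phi$ on the sphere of radius $r$. So the conditional mean of $t_j-t_i$ is
\[
\frac{r^2}d\Big(\nabla t\cdot\nabla\log\phi+\tfrac12\nabla^2t\Big)(x)+o(r^2),
\]
where $\nabla^2$ is the Laplacian. Let $c_K>0$ be the expected sum of the squared distances from $0$ to its $K$ nearest neighbors in $\cP$. Summing over the edges and integrating by parts gives
\[
\sum_\tau p_\tau\Delta(\tau)m(\tau)=\frac{c_K}d\Big(\frac12+\frac1d\Big)\int f^{-2/d}\,\nabla f\cdot\nabla s .
\]
If the integral is nonzero, then $m$ does not vanish identically, and $J(s)>0$. \qed

\begin{thebibliography}{99}

\bibitem{avl} M. Alamgir and U. von Luxburg, Shortest path distance in random $k$-nearest neighbor graphs, \emph{Proc. ICML}, 2012.

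\bibitem{alexander} K. S. Alexander, Percolation and minimal spanning forests in infinite graphs, \emph{Ann. Probab.} 23 (1995), 87--104.

\bibitem{ap} P. Antal and A. Pisztora, On the chemical distance for supercritical Bernoulli percolation, \emph{Ann. Probab.} 24 (1996), 1036--1048.

\bibitem{ac} E. Arias-Castro, Some theory for ordinal embedding, \emph{Bernoulli} 23 (2017), 1663--1693.

\bibitem{acpv} E. Arias-Castro, A. Channarond, B. Pelletier and N. Verzelen, On the estimation of latent distances using graph distances, arXiv:1804.10611.

\bibitem{b19} B. B. Bhattacharya, A general asymptotic framework for distribution-free graph-based two-sample tests, \emph{J. R. Stat. Soc. Ser. B} 81 (2019), 575--602.

\bibitem{b20} B. B. Bhattacharya, Asymptotic distribution and detection thresholds for two-sample tests based on geometric graphs, \emph{Ann. Statist.} 48 (2020), 2879--2903; arXiv:1512.00384.

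\bibitem{bbi} D. Burago, Y. Burago and S. Ivanov, \emph{A Course in Metric Geometry}, Amer. Math. Soc., 2001.

\bibitem{chen} H. Chen, Dimension changes the scale-signal channel in nearest-neighbor two-sample testing, arXiv:2610.41271.

\bibitem{cf} H. Chen and J. H. Friedman, A new graph-based two-sample test for multivariate and object data, \emph{J. Amer. Statist. Assoc.} 112 (2017), 397--409.

\bibitem{dbs} N. Deb, B. B. Bhattacharya and B. Sen, Pitman efficiency lower bounds for multivariate distribution-free tests based on optimal transport, arXiv:2104.01986.

\bibitem{fr} J. H. Friedman and L. C. Rafsky, Multivariate generalizations of the Wald--Wolfowitz and Smirnov two-sample tests, \emph{Ann. Statist.} 7 (1979), 697--717.

\bibitem{hm} O. H\"aggstr\"om and R. Meester, Nearest neighbor and hard sphere models in continuum percolation, \emph{Random Structures Algorithms} 9 (1996), 295--315.

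\bibitem{hsj} T. B. Hashimoto, Y. Sun and T. S. Jaakkola, Metric recovery from directed unweighted graphs, arXiv:1411.5720.

\bibitem{henze} N. Henze, A multivariate two-sample test based on the number of nearest neighbor type coincidences, \emph{Ann. Statist.} 16 (1988), 772--783.

\bibitem{hngs} C. Hirsch, D. Neuh\"auser, C. Gloaguen and V. Schmidt, First passage percolation on random geometric graphs and an application to shortest-path trees, \emph{Adv. Appl. Probab.} 47 (2015), 328--354.

\bibitem{hoeffding} W. Hoeffding, A combinatorial central limit theorem, \emph{Ann. Math. Statist.} 22 (1951), 558--566.

\bibitem{hs} Z. Huang and B. Sen, A kernel measure of dissimilarity between $M$ distributions, arXiv:2210.00634.

\bibitem{janson} S. Janson, Random regular graphs: asymptotic distributions and contiguity, \emph{Combin. Probab. Comput.} 4 (1995), 369--405.

\bibitem{kanekar} R. R. Kanekar, Power properties of the two-sample test based on the nearest neighbors graph, arXiv:2504.10719.

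\bibitem{kmn} I. Kozakova, R. Meester and S. Nanda, The size of components in continuum nearest-neighbor graphs, \emph{Ann. Probab.} 34 (2006), 528--538.

\bibitem{ball} W. Pan, Y. Tian, X. Wang and H. Zhang, Ball divergence: nonparametric two sample test, \emph{Ann. Statist.} 46 (2018), 1109--1137.

\bibitem{py} M. D. Penrose and J. E. Yukich, Weak laws of large numbers in geometric probability, \emph{Ann. Appl. Probab.} 13 (2003), 277--303.

\bibitem{pw} Y. Polyanskiy and Y. Wu, Strong data-processing inequalities for channels and Bayesian networks, in \emph{Convexity and Concentration}, Springer, 2017, 211--249.

\bibitem{rosenbaum} P. R. Rosenbaum, An exact distribution-free test comparing two multivariate distributions based on adjacency, \emph{J. R. Stat. Soc. Ser. B} 67 (2005), 515--530.

\bibitem{schilling} M. F. Schilling, Multivariate two-sample tests based on nearest neighbors, \emph{J. Amer. Statist. Assoc.} 81 (1986), 799--806.

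\bibitem{timar} \'A. Tim\'ar, Boundary-connectivity via graph theory, \emph{Proc. Amer. Math. Soc.} 141 (2013), 475--480.

\end{thebibliography}

\end{document}
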